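# The distribution of the optimal value in Gaussian quadratic optimization with ball and conic constraints

Claude

*Autonomous unpublished manuscript*

**Abstract** We minimize a random nonconvex quadratic function over the unit vectors of a fixed closed convex cone. The Hessian is drawn from the Gaussian orthogonal ensemble, and the linear term is zero or isotropic Gaussian with fixed variance. For a polyhedral cone, branch and bound may have to examine exponentially many trust region subproblems. We prove that, in distribution, one subproblem is enough. Up to an error $O(\delta^{-1/6})$ that is uniform in the cone, the optimal value has the law of a trust region subproblem of random dimension. This dimension follows the intrinsic volumes of the cone, and $\delta$ is its mean. We deduce a central limit theorem and, for polyhedral cones, an approximate law for the rank of the active constraints. With $n$ variables, $l$ sign constraints and no linear term, the fluctuations are Tracy–Widom if $l=o(n^{2/3})$ and Gaussian if $l/n^{2/3}\to\infty$. The Gaussian limit extends to Wigner matrices with symmetrically distributed subgaussian entries.

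**Keywords** Nonconvex programming · Trust region subproblem · Random quadratic problems · Conic intrinsic volumes · Nonnegative principal component analysis

## 1 Introduction

This paper concerns the problem

$$
\text{(P)}\qquad \min_{\mathbf x\in\mathbb R^n}\left\{q(\mathbf x)\equiv\tfrac12\mathbf x^T\mathbf Q\mathbf x-\mathbf b^T\mathbf x:\ \|\mathbf x\|=1,\ \mathbf x\in C\right\},
$$

where $\mathbf Q$ is symmetric and $C\ne\{\mathbf 0\}$ is a closed convex cone. For $C=\mathbb R^n$ it is the *trust region subproblem* (TRS). For $C=\mathbb R^n_+$ it contains the copositivity test, and is therefore NP-hard [16].

Problems of this form arise from ball, out-of-ball and linear constraints. On the unit sphere, each such constraint reads $\boldsymbol\alpha_i^T\mathbf x\le\beta_i$. If all $\beta_i\le0$, so that each constraint keeps at most a hemisphere, we obtain (P) with

$$
C=\{\mathbf x:\ \boldsymbol\alpha_i^T\mathbf x\le\beta_i\|\mathbf x\|\ \text{ for all } i\}.
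$$

With the same cone, our main theorem also applies to the extended trust region subproblem

$$
\min\{q(\mathbf x):\ \|\mathbf x\|\le1,\ \boldsymbol\alpha_i^T\mathbf x\le\beta_i,\ i=1,\dots,l\},\qquad \beta_1,\dots,\beta_l\le0. \tag{1.1}
$$

Martínez [13] proved that a TRS has at most one local minimizer that is not global. Bienstock and Michalka [4] used this fact to solve problems with ball and linear constraints through one TRS for each face. Beck and Pan [3] arranged these subproblems in a branch and bound tree, and asked how to predict which, and how many, constraints are active at the optimum [3, Sect. 3.1].

We ask a related question about their subproblems. Fix the constraints and draw the objective at random. *How does the outcome of the entire search compare with the value of a single subproblem, chosen without looking at the objective?*

For a Gaussian objective and $C=\mathbb R^n$, the law of the optimal value is well understood; see Tracy and Widom [21], Fyodorov and Le Doussal [10], and Chen and Sen [6]. Less is known under constraints. For $C=\mathbb R^n_+$ and $\mathbf b=\mathbf 0$, Montanari and Richard [15] showed that the value is $-\sqrt{n/2}+o(\sqrt n)$ in our scaling. Bandeira, Kunisky and Wein [2] proved that the natural semidefinite relaxation misses this value by a factor $\sqrt2$, and gave evidence that no efficient certificate does better. Deshpande, Montanari and Richard [8] treated the associated estimation problem for general cones, and Chen [7] treated Gaussian quadratics on the simplex. Gaussian comparison inequalities are known to be tight for convex problems [19], but that argument rests on strong duality, which (P) lacks.

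We show that the two quantities in our question have nearly the same law, provided that the face is chosen by projecting an independent Gaussian vector onto $C$. Let $V$ be the dimension of that face, let $\delta=\mathbb EV$, and let $h^2$ be the variance of the entries of $\mathbf b$. Theorem 4.1 states that, for fixed $h\ge0$,

$$
\operatorname{val}(\mathrm P)\approx-\sqrt{(1+h^2)V}+\frac h{\sqrt2}Z
$$

in distribution, with error $O(\delta^{-1/6})$, where $Z$ is an independent standard normal variable. The bound does not otherwise depend on $n$ or on the constraints. For the orthant and $h=0$, it sharpens the result of [15] to

$$
\operatorname{val}(\mathrm P)+\sqrt{n/2}\ \Rightarrow\ N(0,1/8).
$$

Section 2 sets up the model, and Sect. 3 compares (P) with its subproblems. Section 4 analyzes the random TRS and proves the main theorems. Section 5 locates the transition between Tracy–Widom and Gaussian fluctuations under sign constraints.

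**Notations** Vectors and matrices are written in boldface. For $k\le n$ we identify $\mathbb R^k$ with the span of the first $k$ coordinate vectors, and $\mathbf Q_k,\mathbf b_k$ are the corresponding blocks of the data. Eigenvalues are ordered as $\lambda_1\le\lambda_2\le\cdots$, with $\lambda_j(\mathbf Q_k)=+\infty$ for $j>k$. The symbol $\Rightarrow$ denotes convergence in distribution. We set

$$
d(X,Y)=\sup_\psi|\mathbb E\psi(X)-\mathbb E\psi(Y)|,
$$

where $\psi:\mathbb R\to[0,1]$ is 1-Lipschitz and $\psi(+\infty):=0$. This distance is bounded by the total variation distance, and by $\mathbb E|X-Y|$ under any coupling. The constants $c$ are absolute, and the constants $c_h$ depend only on $h$. Both may change from line to line.

## 2 The model

Except in Sect. 5.2, the matrix $\mathbf Q$ belongs to the Gaussian orthogonal ensemble. Its entries on and above the diagonal are independent centered normal variables, of variance 2 on the diagonal and 1 elsewhere. The vector $\mathbf b\sim N(\mathbf 0,h^2\mathbf I)$ is independent of $\mathbf Q$. An orthogonal change of basis preserves the law of $(\mathbf Q,\mathbf b)$.

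Enforcing some homogeneous linear constraints as equalities and dropping the others therefore gives a copy of

$$
(\mathrm T_k)\qquad \tau_k=\min\{q(\mathbf x):\ \mathbf x\in\mathbb R^k,\ \|\mathbf x\|=1\}
$$

for some $k$. We put $\tau_0=+\infty$ and write $M_k$ for the set of local minimizers of $(\mathrm T_k)$. The following facts hold almost surely.

- If $h=0$ and $k\ge1$, then $\tau_k=\lambda_1(\mathbf Q_k)/2$, and $M_k$ consists of the two corresponding unit eigenvectors.
- If $h>0$ and $k\ge2$, the global minimizer is unique. By [13, Theorem 3.1] there is at most one other local minimizer, and it satisfies

$$
(\mathbf Q_k+\mu\mathbf I)\mathbf x=\mathbf b_k\quad\text{for some }\mu\in(-\lambda_2(\mathbf Q_k),-\lambda_1(\mathbf Q_k)). \tag{2.1}
$$

Thus $|M_k|\le2$ in all cases. Denote $\pi_k=\mathbb P(|M_k|=2)$.

We next recall some conic geometry from [1,14]. Let $\mathbf g\sim N(\mathbf 0,\mathbf I)$, let $\Pi_C$ be the projection onto $C$, and let $C^\circ$ be the polar cone. Suppose that $C$ is polyhedral. A face $F$ with span $L$ has the normal cone $N_F=C^\circ\cap L^\perp$ and the angles

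$$
\theta_{\rm in}(F)=\mathbb P(\Pi_L\mathbf g\in F),\qquad \theta_{\rm ex}(F)=\mathbb P(\Pi_{L^\perp}\mathbf g\in N_F).
$$

The projection $\Pi_C\mathbf g$ lies in the relative interior $\operatorname{ri}F$ with probability

$$
\omega(F)=\theta_{\rm in}(F)\,\theta_{\rm ex}(F).
$$

Let $\mathsf F$ be a random face with law $\omega$, independent of the data, and let $V=\dim\mathsf F$. Then

$$
\|\Pi_C\mathbf g\|^2\ \text{ has the mixed chi-square law }\ \chi^2_V. \tag{2.2}
$$

For a general closed convex cone, (2.2) defines the law of $V$. The numbers $\mathbb P(V=k)$ are the *intrinsic volumes* of $C$, and $\delta=\mathbb EV$ is its *statistical dimension*.

Since $C$ contains a ray, $\delta\ge1/2$. The Gaussian Poincaré inequality bounds the variance of $\|\Pi_C\mathbf g\|^2$ by $4\delta$, while by (2.2) this variance equals $2\delta+\operatorname{Var}V$. Hence

$$
\operatorname{Var}V\le2\delta,\qquad \mathbb P(V<\delta/2)\le8/\delta, \tag{2.3}
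$$

and consequently

$$
\mathbb P(V=0)+\mathbb E\big[V^{-1/6};V\ge1\big]+\mathbb E2^{-V}\le c\,\delta^{-1/6}. \tag{2.4}
$$

*Remark 2.1* Let $C_j$ be the polyhedral cone generated by the first $j$ terms of a dense sequence of unit vectors of $C$. The minimum of $q$ over the unit vectors of $C_j$ converges to $\operatorname{val}(\mathrm P)$ for every realization, and the same holds with the ball in place of the sphere. The intrinsic volumes also converge [14]. We use this to pass from polyhedral cones to general ones.

## 3 The main comparison with the subproblems

We first count local minimizers face by face. Such counts, with internal and external angles, are familiar from tail approximations for Gaussian fields [18]. Expected numbers of stationary points of the random TRS were studied in [10].

**Lemma 3.1** *Let $C$ be polyhedral and contain $\mathbb R^s$, where $s\ge0$. Let $F$ be a face of dimension $k\ge1$, and let $M_F$ be the set of local minimizers of (P) in $\operatorname{ri}F$. Then, for every measurable $\varphi\ge0$,*

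$$
\mathbb E\sum_{\mathbf x\in M_F}\varphi(q(\mathbf x),\mathbf Q_s)\le\omega(F)\,\mathbb E\sum_{\mathbf x\in M_k}\varphi(q(\mathbf x),\mathbf Q_s).
$$

*Proof* Every face contains $\mathbb R^s$. After an orthogonal change of basis that fixes $\mathbb R^s$ pointwise, we may assume that $F$ spans $L=\mathbb R^k$.

Let $\mathbf x\in M_F$. As $\mathbf x\in\operatorname{ri}F$, we have $\mathbf x\in M_k$. The tangential gradient $\nabla q(\mathbf x)-(\mathbf x^T\nabla q(\mathbf x))\mathbf x$ is then orthogonal to $L$, so it equals

$$
\mathbf w(\mathbf x)=\Pi_{L^\perp}(\mathbf Q\mathbf x-\mathbf b).
$$

For $\mathbf y\in C$, the curve $(\mathbf x+t\mathbf y)/\|\mathbf x+t\mathbf y\|$ is feasible for small $t\ge0$. Differentiating $q$ along it gives $\mathbf w(\mathbf x)^T\mathbf y\ge0$. Therefore

$$
M_F\subseteq\{\mathbf x\in M_k:\ \mathbf x\in F,\ -\mathbf w(\mathbf x)\in N_F\}.
$$

Condition on $(\mathbf Q_k,\mathbf b_k)$, which determines $M_k$ and the values of $\varphi$. For each $\mathbf x\in M_k$, the vector $\mathbf w(\mathbf x)$ is centered Gaussian on $L^\perp$ with covariance $(1+h^2)\mathbf I$. The condition $-\mathbf w(\mathbf x)\in N_F$ thus contributes the factor $\theta_{\rm ex}(F)$.

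It remains to account for the condition $\mathbf x\in F$. If $k=s$, it always holds and $\theta_{\rm in}(F)=1$. Suppose that $k>s$. Membership in $F$ depends only on the direction of the component orthogonal to $\mathbb R^s$. This component is almost surely nonzero on $M_k$, because the law of this finite set is invariant under all orthogonal maps of $\mathbb R^k$.

Apply to $(\mathbf Q_k,\mathbf b_k)$ an independent uniform orthogonal map of $\mathbb R^k$ that fixes $\mathbb R^s$ pointwise. This preserves the law of the data, the block $\mathbf Q_s$ and the values of the local minimizers. It sends each local minimizer into $F$ with probability $\theta_{\rm in}(F)$, which gives the remaining factor. □

For polyhedral $C$, let $F^*$ be a face whose relative interior contains a global minimizer of (P), with ties broken by a fixed order of the faces. Put $K=\dim F^*$, so that $n-K$ is the rank of the active linear constraints.

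**Corollary 3.1** *Let $C$ be polyhedral.*

(1) *If $h>0$, the total variation distance between the laws of $(F^*,\operatorname{val}(\mathrm P))$ and $(\mathsf F,\tau_V)$ is at most $\mathbb E\pi_V$.*

(2) *If $h=0$ and $\mathbb R^s\subseteq C$, then for every measurable $\varphi\ge0$,*

$$
\mathbb E\,\varphi(K,\operatorname{val}(\mathrm P),\mathbf Q_s)\le2\,\mathbb E[\varphi(V,\tau_V,\mathbf Q_s);V\ge1].
$$

*Proof* A global minimizer belongs to $M_{F^*}$. Summing Lemma 3.1 over the faces gives, for every measurable set $B$,

$$
\mathbb P\big((F^*,\operatorname{val}(\mathrm P))\in B\big)\le\mathbb P\big((\mathsf F,\tau_V)\in B\big)+\mathbb E\pi_V.
$$

This proves (1). Part (2) follows from the same summation, since both points of $M_k$ then have value $\tau_k$. □

For $h=0$ this count loses a factor 2, so it cannot identify a limit law. To avoid the loss, we count the minimizers of an auxiliary problem without the sphere constraint, which has at most one candidate per face. The count is in the spirit of the average-case analysis of complementarity problems [20].

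**Lemma 3.2** *Let $C$ be polyhedral, let $t\in\mathbb R$, and let $\mathbf a\sim N(\mathbf 0,\eta^2\mathbf I)$ be independent of $\mathbf Q$, where $\eta>0$. The probability that*

$$
p(\mathbf x)=\tfrac12\mathbf x^T(\mathbf Q-2t\mathbf I)\mathbf x-\mathbf a^T\mathbf x
$$

*has a local minimizer over $C$ is at most $\mathbb P(\lambda_1(\mathbf Q_V)>2t)$.*

*Proof* Fix a face $F$ of dimension $k\ge1$, and assume as before that it spans $L=\mathbb R^k$. The matrix $\mathbf Q_k-2t\mathbf I$ is almost surely nonsingular. A local minimizer $\mathbf x\in\operatorname{ri}F$ must then satisfy

$$
\mathbf Q_k-2t\mathbf I\succ\mathbf 0,\qquad \mathbf x=(\mathbf Q_k-2t\mathbf I)^{-1}\mathbf a_k\in F,\qquad \Pi_{L^\perp}(\mathbf a-\mathbf Q\mathbf x)\in N_F.
$$

Given $(\mathbf Q_k,\mathbf a_k)$, the last vector is a centered isotropic Gaussian on $L^\perp$. The third condition therefore has probability $\theta_{\rm ex}(F)$. Given the first condition, $\mathbf x$ is almost surely nonzero and its law is orthogonally invariant in $L$. The second condition therefore has probability $\theta_{\rm in}(F)$.

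The three conditions hold together with probability $\omega(F)\,\mathbb P(\lambda_1(\mathbf Q_k)>2t)$. If $\{\mathbf 0\}$ is a face, a local minimizer there requires $\mathbf a\in C^\circ$, which has probability $\omega(\{\mathbf 0\})$. Summing over the faces completes the proof. □

**Corollary 3.2**

(1) *If $C$ is polyhedral and $h=0$, then $\mathbb P(\operatorname{val}(\mathrm P)>t)\le\mathbb P(\tau_V>t)$ for every $t$.*

(2) *For every $C$ and $h\ge0$, replacing $\|\mathbf x\|=1$ by $\|\mathbf x\|\le1$ in (P) changes the optimal value with probability at most $\mathbb E2^{-V}$.*

*Proof* (1) If $\operatorname{val}(\mathrm P)>t$, then the function $p$ of Lemma 3.2 is coercive on $C$, so it has a minimizer there.

(2) Let $C$ be polyhedral, and suppose that the value changes. For $h=0$ this means $\operatorname{val}(\mathrm P)>0$. For $h>0$ it implies that $q$ has a local minimizer over $C$. By part (1) or Lemma 3.2, the probability is at most $\mathbb P(\lambda_1(\mathbf Q_V)>0)$. This is at most $\mathbb E2^{-V}$, as a positive definite matrix has a positive diagonal. The general case follows from Remark 2.1 and Fatou's lemma. □

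In the opposite direction we need only a bound on the mean. It comes from the usual Gaussian comparison, which was applied to the orthant in [15].

**Lemma 3.3** *For every $C$ and $h\ge0$, we have $\mathbb E\operatorname{val}(\mathrm P)\ge-\sqrt{1+h^2}\ \mathbb E\sqrt V$.*

*Proof* For unit vectors with $\mathbf x^T\mathbf y=\rho$,

$$
\mathbb E(q(\mathbf x)-q(\mathbf y))^2=1-\rho^2+2h^2(1-\rho)\le(1+h^2)\|\mathbf x-\mathbf y\|^2.
$$

The Sudakov–Fernique inequality bounds $-\mathbb E\operatorname{val}(\mathrm P)$ by $\sqrt{1+h^2}$ times the expected maximum of $\mathbf g^T\mathbf x$ over the feasible set. That maximum is at most $\|\Pi_C\mathbf g\|$. By (2.2) and Jensen's inequality, $\mathbb E\|\Pi_C\mathbf g\|\le\mathbb E\sqrt V$. □

## 4 The law of the optimal value

### 4.1 The random trust region subproblem

The asymptotics in the next lemma are essentially known [6,10,12]. We derive the required rates from test vectors in the tridiagonal model, a method used by Ledoux and Rider [12].

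**Lemma 4.1** *Let $k\ge1$ and let $Z$ be standard normal.*

(1) *If $h=0$, then $\mathbb E|\tau_k+\sqrt k|\le ck^{-1/6}$.*

(2) *If $h>0$, then $\pi_k\le c_hk^{-1/6}$ and*

$$
d\Big(\tau_k,\ -\sqrt{(1+h^2)k}+\tfrac h{\sqrt2}Z\Big)\le c_hk^{-1/2}.
$$

*Proof* Small values of $k$ are absorbed in the constants. Tridiagonalize $-\mathbf Q_k$ starting from the direction of $\mathbf b_k$, or from a fixed direction if $h=0$. By [9], in the resulting orthonormal basis,

$$
-q(\mathbf x)=\sum_{j=0}^{k-1}\chi_{k-j}\,x_jx_{j+1}+\frac1{\sqrt2}\sum_{j=1}^kz_jx_j^2,\qquad x_0:=h.
$$

Here the chi variables $\chi_1,\dots,\chi_k$ and the standard normal variables $z_j$ are all independent. We have

$$
\chi_m-\sqrt m=\frac{\chi_m^2-m}{2\sqrt m}-\frac{(\chi_m-\sqrt m)^2}{2\sqrt m},\qquad \mathbb E(\chi_m-\sqrt m)^2\le2.
$$

The $L^1$ Berry–Esseen theorem therefore gives standard normal variables $y_j$, each a function of $\chi_{k-j}$, such that

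$$
\mathbb E\big|\chi_{k-j}-\sqrt k-y_j/\sqrt2\big|\le\frac j{\sqrt k}+\frac c{\sqrt{k-j}}\le\frac{c(j+1)}{\sqrt k}.
$$

For a unit vector with deterministic coordinates in this basis, it follows that

$$
-q(\mathbf x)=\sqrt k\sum_{j=0}^{k-1}x_jx_{j+1}+G+R, \tag{4.1}
$$

where $G$ is centered normal and

$$
\operatorname{Var}G=\frac12\sum_{j=0}^{k-1}x_j^2x_{j+1}^2+\frac12\sum_{j=1}^kx_j^4,\qquad \mathbb E|R|\le\frac c{\sqrt k}\sum_{j=0}^{k-1}(j+1)|x_jx_{j+1}|.
$$

(1) Let $m=\lceil k^{1/3}\rceil$. Take $x_j=\sqrt{2/m}\,\sin(\pi j/m)$ for $1\le j<m$, and $x_j=0$ otherwise. Let $\mathbf x'$ be this vector shifted by $m$ places. For both vectors, the sum in (4.1) equals $\cos(\pi/m)$, while $\operatorname{Var}G\le2/m$ and $\mathbb E|R|\le cm/\sqrt k$. Hence

$$
\mathbb E|q(\mathbf x)+\sqrt k|+\mathbb E|q(\mathbf x')+\sqrt k|\le ck^{-1/6}.
$$

The two vectors are orthogonal, and the tridiagonal matrix has no cross term between them. Thus $\lambda_2(\mathbf Q_k)/2\le\max\{q(\mathbf x),q(\mathbf x')\}$, and

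$$
\mathbb E\big(\lambda_2(\mathbf Q_k)/2+\sqrt k\big)_+\le ck^{-1/6}.
$$

Lemma 3.3 for $C=\mathbb R^k$ gives $\mathbb E(\tau_k+\sqrt k)\ge0$. Therefore $\mathbb E|\tau_k+\sqrt k|\le2\,\mathbb E(\tau_k+\sqrt k)_+\le ck^{-1/6}$. The same two bounds show that

$$
\mathbb E\big(\lambda_2(\mathbf Q_k)-\lambda_1(\mathbf Q_k)\big)\le ck^{-1/6}\qquad(k\ge2). \tag{4.2}
$$

(2) Let $\mathbf u$ be a unit eigenvector for $\lambda_1(\mathbf Q_k)$. By (2.1), a second local minimizer forces $|\mathbf u^T\mathbf b_k|\le\lambda_2(\mathbf Q_k)-\lambda_1(\mathbf Q_k)$. Given $\mathbf Q_k$, the variable $\mathbf u^T\mathbf b_k$ has law $N(0,h^2)$. The bound on $\pi_k$ now follows from (4.2).

Next let $x_j=h(1+h^2)^{-j/2}$ for $j\ge0$. Summing geometric series,

$$
\sum_{j\ge1}x_j^2=1,\qquad\sum_{j\ge0}x_jx_{j+1}=\sqrt{1+h^2},\qquad\sum_{j\ge0}x_j^2x_{j+1}^2+\sum_{j\ge1}x_j^4=h^2.
$$

Normalize $(x_1,\dots,x_k)$ to a unit vector $\mathbf x$. This truncation changes the sums by amounts exponentially small in $k$. By (4.1), $q(\mathbf x)$ is within $c_hk^{-1/2}$ in $L^1$ of a normal variable with mean $-\sqrt{(1+h^2)k}$ and variance $h^2/2$.

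Finally, $\tau_k\le q(\mathbf x)$, and $\mathbb E\tau_k\ge-\sqrt{(1+h^2)k}$ by Lemma 3.3. Hence $\mathbb E|q(\mathbf x)-\tau_k|\le c_hk^{-1/2}$. □

### 4.2 The constrained problem

We can now answer the question of the introduction.

**Theorem 4.1** *Let $C\neq\{\mathbf 0\}$ be a closed convex cone, let $h\ge0$, and let the data follow the Gaussian model of Sect. 2. Put*

$$
Y=-\sqrt{(1+h^2)V}+\frac h{\sqrt2}Z,
$$

*where $Z$ is standard normal and independent of $V$. Then*

$$
d(\operatorname{val}(\mathrm P),\tau_V)\le c_h\delta^{-1/6}\qquad\text{and}\qquad d(\operatorname{val}(\mathrm P),Y)\le c_h\delta^{-1/6}.
$$

*Both bounds also hold for the optimal value of (1.1), with $C$ as in Sect. 1.*

*Proof* Conditioning on $V$ and using Lemma 4.1 and (2.4), we obtain $d(\tau_V,Y)\le c_h\delta^{-1/6}$. It thus suffices to prove either bound. By Remark 2.1 we may assume that $C$ is polyhedral.

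If $h>0$, Corollary 3.1(1), Lemma 4.1(2) and (2.4) give

$$
d(\operatorname{val}(\mathrm P),\tau_V)\le\mathbb E\pi_V\le c_h\delta^{-1/6}.
$$

Let $h=0$. By Corollary 3.2(1), we can couple $\operatorname{val}(\mathrm P)$ with a copy of $(V,\tau_V)$ so that $\operatorname{val}(\mathrm P)\le\tau_V$. Put $D=\operatorname{val}(\mathrm P)+\sqrt V$. Lemma 3.3 gives $\mathbb ED\ge0$, and so

$$
\tfrac12\mathbb E|D|\le\mathbb ED_+\le\mathbb E\big[|\tau_V+\sqrt V|;V\ge1\big]+\mathbb E\big[\operatorname{val}(\mathrm P)_+;V=0\big].
$$

The first term is at most $c\delta^{-1/6}$ by Lemma 4.1(1) and (2.4). The value of $q$ at a fixed feasible point has second moment $1/2$, so $\mathbb E\operatorname{val}(\mathrm P)_+^2\le1/2$. The Cauchy–Schwarz inequality and (2.3) then bound the second term by $2\delta^{-1/2}$. Hence $d(\operatorname{val}(\mathrm P),Y)\le\mathbb E|D|\le c\delta^{-1/6}$.

The feasible set of (1.1) contains that of (P). It is contained in $\{\mathbf x\in C:\|\mathbf x\|\le1\}$, because $\beta_i\le\beta_i\|\mathbf x\|$ on the ball. The last assertion follows from Corollary 3.2(2) and (2.4). □

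For $h=0$ the exponent in the second bound cannot be improved. Indeed, $C=\mathbb R^n$ gives $Y=-\sqrt n$, while by [21]

$$
2n^{1/6}(-\tau_n-\sqrt n)\ \Rightarrow\ \mathrm{TW}_1, \tag{4.3}
$$

where $\mathrm{TW}_1$ is the Tracy–Widom law of the orthogonal ensemble.

**Corollary 4.1** *Fix $h\ge0$. Along any sequence of closed convex cones with $\delta\to\infty$ and $\operatorname{Var}(V)/\delta\to\kappa$,*

$$
\operatorname{val}(\mathrm P)+\sqrt{(1+h^2)\delta}\ \Rightarrow\ N\Big(0,\ \frac{(1+h^2)\kappa}4+\frac{h^2}2\Big).
$$

*Proof* Goldstein, Nourdin and Peccati [11] proved that the standardized variable $V$ is asymptotically normal whenever $\delta\to\infty$ and $\liminf\operatorname{Var}(V)/\delta>0$. For $\kappa>0$ this gives $\sqrt V-\sqrt\delta\Rightarrow N(0,\kappa/4)$. For $\kappa=0$ the same conclusion follows from Chebyshev's inequality. Now apply Theorem 4.1. □

The same estimates describe the active constraints at the optimum. In this model they give a distributional answer to the question of Beck and Pan.

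**Theorem 4.2** *Let $C$ be polyhedral, and let the data follow the model of Sect. 2.*

(1) *If $h>0$, the law of the optimal face $F^*$ is within $c_h\delta^{-1/6}$ of $\omega$ in total variation.*

(2) *If $h=0$, then*

$$
\mathbb E\big|\operatorname{val}(\mathrm P)+\sqrt K\big|\le c\delta^{-1/6}\qquad\text{and}\qquad d(\sqrt K,\sqrt V)\le c\delta^{-1/6}.
$$

*Proof* Part (1) follows from Corollary 3.1(1), Lemma 4.1(2) and (2.4). For (2), apply Corollary 3.1(2) with $s=0$ and $\varphi(k,t)=|t+\sqrt k|$. Lemma 4.1(1) and (2.4) give the first bound, and Theorem 4.1 then gives the second. □

Without a linear term, the rank of the active constraints thus determines the optimal value of the same instance, up to a mean error $O(\delta^{-1/6})$.

*Example 4.1* The restriction $\beta_i\le0$ cannot be dropped. Let $h=0$, and let $w$ be the expected maximum of $\mathbf g^T\mathbf x$ over the feasible set. For a convex cone, $w^2\le\delta\le w^2+1$ [1]. Theorem 4.1 and (2.3) therefore give $\operatorname{val}(\mathrm P)/w\to-1$ in probability as $w\to\infty$.

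Now add to the orthant problem the single constraint $x_1+\dots+x_n\le1$. Only the $n$ coordinate vectors remain feasible. The optimal value is $\min_iQ_{ii}/2\sim-\sqrt{\log n}$, whereas $w\sim\sqrt{2\log n}$.

## 5 Application to sign constraints

Throughout this section $h=0$. Consider the cone

$$
C=\{\mathbf x\in\mathbb R^n:\ x_1\ge0,\dots,x_l\ge0\}. \tag{5.1}
$$

Here $n-V$ is binomial with parameters $l$ and $1/2$, and $\delta=n-l/2$. The fluctuations of $\sqrt V$ have order $\sqrt{l/n}$, while those of a single subproblem have order $n^{-1/6}$. The two orders meet at $l=n^{2/3}$. We determine the limit law on both sides of this point.

### 5.1 Few constraints

In this range the constraints may be arbitrary homogeneous linear inequalities.

**Theorem 5.1** *Let $h=0$, let $\mathbf Q$ be as in Sect. 2, and let $C\subseteq\mathbb R^n$ be defined by finitely many homogeneous linear inequalities of rank $r=o(n^{2/3})$. Then*

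$$
2n^{1/6}\big(-\operatorname{val}(\mathrm P)-\sqrt\delta\big)\ \Rightarrow\ \mathrm{TW}_1.
$$

*Proof* After a rotation, $C=\mathbb R^s\times C'$ with $s=n-r$. Then $s\le V\le n$, and (2.3) applied to $C'$ gives $\operatorname{Var}V\le2r$. We can therefore choose integers $s\le k_-\le\delta\le k_+\le n$ with

$$
k_+-k_-=o(n^{1/3}),\qquad\mathbb P(k_-\le V\le k_+)\to1.
$$

By (4.3), both variables $X_\pm=2n^{1/6}(-\tau_{k_\pm}-\sqrt\delta)$ converge to $\mathrm{TW}_1$. Moreover, $X_+\ge X_-$ and $\mathbb E(\arctan X_+-\arctan X_-)\to0$. By tightness, $X_+-X_-\to0$ in probability. As $\tau_k$ is monotone in $k$, we conclude that

$$
n^{1/6}(\tau_V-\tau_{k_-})\to0\quad\text{in probability}. \tag{5.2}
$$

We next show that $\tau_{k_-}$ is nearly a function of $\mathbf Q_s$. Let $m(\mathbf Q_s)=\mathbb E[\tau_{k_-}\mid\mathbf Q_s]$, and let $\mathbf u$ be a unit eigenvector for $\lambda_1(\mathbf Q_{k_-})$. The derivative of $\tau_{k_-}$ with respect to the standardized entry $(i,j)$ is $u_iu_j$ for $i<j$, and $u_j^2/\sqrt2$ for $i=j$. The Poincaré inequality in the entries outside $\mathbf Q_s$ gives

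$$
\mathbb E\big(\tau_{k_-}-m(\mathbf Q_s)\big)^2\le\mathbb E\sum_{j>s}u_j^2=\frac{k_--s}{k_-}\le\frac rn=o(n^{-1/3}). \tag{5.3}
$$

For every $\varepsilon>0$, Corollary 3.1(2), (5.2) and (5.3) now yield

$$
\mathbb P\big(|\operatorname{val}(\mathrm P)-m(\mathbf Q_s)|>\varepsilon n^{-1/6}\big)\le2\,\mathbb P\big(|\tau_V-m(\mathbf Q_s)|>\varepsilon n^{-1/6}\big)\to0.
$$

Together with (5.3), this shows that $n^{1/6}(\operatorname{val}(\mathrm P)-\tau_{k_-})\to0$ in probability. The theorem follows from the convergence of $X_-$. □

### 5.2 Many constraints

For the cone (5.1), reflections can replace rotations, and the entries need not be Gaussian. Call $\mathbf Q$ a *symmetric Wigner matrix* if its entries on and above the diagonal are independent, the off-diagonal entries share a fixed law of variance 1, the diagonal entries share another fixed law, and both laws are symmetric and subgaussian. For such matrices, Soshnikov [17] proved that

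$$
k^{1/6}\big(\lambda_j(\mathbf Q_k)+2\sqrt k\big)\ \text{ converges in distribution for each fixed } j. \tag{5.4}
$$

The next lemma combines the inductions behind the reverse Sauer inequality [5] and Warren's count of connected components [22].

**Lemma 5.1** *For a symmetric Wigner matrix, $h=0$, the cone (5.1) and every $t$,*

$$
0\le\mathbb P(\operatorname{val}(\mathrm P)\le t)-\mathbb P(\lambda_1(\mathbf Q_V)\le2t)\le\mathbb P\big(\lambda_1(\mathbf Q_V)\le2t<\lambda_2(\mathbf Q_V)\big).
$$

*Proof* For a compact semialgebraic set $S$, let $N(S)$ be its number of connected components, and let $I(S)=\min\{1,N(S)\}$. Fix a coordinate $i$ and put $S_\pm=S\cap\{\pm x_i\ge0\}$ and $S_0=S_+\cap S_-$. Then

$$
I(S)+I(S_0)\le I(S_+)+I(S_-),\qquad N(S_+)+N(S_-)\le N(S)+N(S_0).
$$

The first inequality is immediate. For the second, map a pair of locally constant real functions on $S_+$ and $S_-$ to their difference on $S_0$. The kernel of this linear map is the space of locally constant functions on $S$, so comparing dimensions gives the inequality.

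For $E\subseteq\{1,\dots,l\}$ and $\boldsymbol\sigma\in\{-1,1\}^l$, let

$$
L_E=\{\mathbf x:x_i=0,\ i\in E\},\qquad C_{\boldsymbol\sigma}=\{\mathbf x:\sigma_ix_i\ge0,\ i\le l\}.
$$

Applying the two inequalities to the coordinates $1,\dots,l$ in turn, we obtain

$$
\sum_EI(S\cap L_E)\le\sum_{\boldsymbol\sigma}I(S\cap C_{\boldsymbol\sigma})\le\sum_{\boldsymbol\sigma}N(S\cap C_{\boldsymbol\sigma})\le\sum_EN(S\cap L_E). \tag{5.5}
$$

Take $S=\{\mathbf x:\|\mathbf x\|=1,\ q(\mathbf x)\le t\}$. Suppose that the restriction of $\mathbf Q$ to $L_E$ has $\nu$ eigenvalues not exceeding $2t$. Shrinking the components along the remaining eigenvectors and renormalizing deforms $S\cap L_E$, within itself, onto the unit sphere of a $\nu$-dimensional space. Hence $N(S\cap L_E)$ equals 0 if $\nu=0$, equals 2 if $\nu=1$, and equals 1 if $\nu\ge2$.

Coordinate reflections preserve the law of $\mathbf Q$, so $\mathbb E\,I(S\cap C_{\boldsymbol\sigma})=\mathbb P(\operatorname{val}(\mathrm P)\le t)$ for every $\boldsymbol\sigma$. For a uniformly chosen $E$, the restriction of $\mathbf Q$ to $L_E$ has the law of $\mathbf Q_V$. Dividing (5.5) by $2^l$ and taking expectations proves the lemma. □

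**Theorem 5.2** *Let $\mathbf Q$ be a symmetric Wigner matrix, let $h=0$, and let $C$ be the cone (5.1), where $l\le n$ and $l/n^{2/3}\to\infty$. Then*

$$
4\sqrt{\frac{n-l/2}{l}}\ \Big(\operatorname{val}(\mathrm P)+\sqrt{n-l/2}\Big)\ \Rightarrow\ N(0,1).
$$

*Proof* Put $a_n=\tfrac14\sqrt{l/\delta}$. The binomial central limit theorem gives $(\sqrt\delta-\sqrt V)/a_n\Rightarrow N(0,1)$. Furthermore, $V\ge n/4$ with probability tending to one, and $n^{-1/6}=o(a_n)$. By (5.4),

$$
\frac{\lambda_j(\mathbf Q_V)/2+\sqrt\delta}{a_n}\ \Rightarrow\ N(0,1),\qquad j=1,2.
$$

Apply Lemma 5.1 with $t=-\sqrt\delta+a_nz$. Its right-hand side is the difference between the distribution functions of these two variables at $z$, and so it tends to zero. Thus $\mathbb P(\operatorname{val}(\mathrm P)\le t)$ tends to the standard normal distribution function at $z$. □

The case $l=n$ is the null model of nonnegative principal component analysis. In the scaling $\mathbf W=\mathbf Q/\sqrt n$ of [2,15], it reads

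$$
\sqrt n\,\Big(\max_{\mathbf x\ge\mathbf 0,\ \|\mathbf x\|=1}\mathbf x^T\mathbf W\mathbf x-\sqrt2\Big)\ \Rightarrow\ N(0,1/2).
$$

**Concluding remarks** For a Gaussian objective, the optimal value of (P) depends on the constraints, up to the stated error in distribution, only through the intrinsic volumes of $C$. For a polyhedral cone these can be estimated by solving convex projection problems. The results concern distributions, and they do not locate or certify the optimum of an individual instance.

Two cases remain open. One is the limit law when $l$ is of order $n^{2/3}$. The other is that of constraints with $\beta_i>0$, which include the box-constrained test problems of [3]. Example 4.1 shows that even the leading term can change in that case.

## References

1. Amelunxen, D., Lotz, M., McCoy, M.B., Tropp, J.A.: Living on the edge: phase transitions in convex programs with random data. Inf. Inference **3**, 224–294 (2014)
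2. Bandeira, A.S., Kunisky, D., Wein, A.S.: Average-case integrality gap for non-negative principal component analysis (2020). arXiv:2012.02243
3. Beck, A., Pan, D.: A branch and bound algorithm for nonconvex quadratic optimization with ball and linear constraints. J. Glob. Optim. (2017). doi:10.1007/s10898-017-0521-1
4. Bienstock, D., Michalka, A.: Polynomial solvability of variants of the trust-region subproblem. In: SODA, pp. 380–390 (2014)
5. Bollobás, B., Radcliffe, A.J.: Defect Sauer results. J. Combin. Theory Ser. A **72**, 189–208 (1995)
6. Chen, W.-K., Sen, A.: Parisi formula, disorder chaos and fluctuation for the ground state energy in the spherical mixed $p$-spin models. Commun. Math. Phys. **350**, 129–173 (2017)
7. Chen, X.: Singleton optimality in standard quadratic programs with the GOE (2026). arXiv:2605.18620
8. Deshpande, Y., Montanari, A., Richard, E.: Cone-constrained principal component analysis. In: Advances in Neural Information Processing Systems 27 (2014)
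9. Dumitriu, I., Edelman, A.: Matrix models for beta ensembles. J. Math. Phys. **43**, 5830–5847 (2002)
10. Fyodorov, Y.V., Le Doussal, P.: Topology trivialization and large deviations for the minimum in the simplest random optimization. J. Stat. Phys. **154**, 466–490 (2014)
11. Goldstein, L., Nourdin, I., Peccati, G.: Gaussian phase transitions and conic intrinsic volumes: Steining the Steiner formula. Ann. Appl. Probab. **27**, 1–47 (2017)
12. Ledoux, M., Rider, B.: Small deviations for beta ensembles. Electron. J. Probab. **15**, 1319–1343 (2010)
13. Martínez, J.M.: Local minimizers of quadratic functions on Euclidean balls and spheres. SIAM J. Optim. **4**, 159–176 (1994)
14. McCoy, M.B., Tropp, J.A.: From Steiner formulas for cones to concentration of intrinsic volumes. Discrete Comput. Geom. **51**, 926–963 (2014)
15. Montanari, A., Richard, E.: Non-negative principal component analysis: message passing algorithms and sharp asymptotics. IEEE Trans. Inf. Theory **62**, 1458–1484 (2016)
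16. Murty, K.G., Kabadi, S.N.: Some NP-complete problems in quadratic and nonlinear programming. Math. Program. **39**, 117–129 (1987)
17. Soshnikov, A.: Universality at the edge of the spectrum in Wigner random matrices. Commun. Math. Phys. **207**, 697–733 (1999)
18. Takemura, A., Kuriki, S.: On the equivalence of the tube and Euler characteristic methods for the distribution of the maximum of Gaussian fields over piecewise smooth domains. Ann. Appl. Probab. **12**, 768–796 (2002)
19. Thrampoulidis, C., Oymak, S., Hassibi, B.: Regularized linear regression: a precise analysis of the estimation error. In: COLT (2015)
20. Todd, M.J.: Polynomial expected behavior of a pivoting algorithm for linear complementarity and linear programming problems. Math. Program. **35**, 173–192 (1986)
21. Tracy, C.A., Widom, H.: On orthogonal and symplectic matrix ensembles. Commun. Math. Phys. **177**, 727–754 (1996)
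22. Warren, H.E.: Lower bounds for approximation by nonlinear manifolds. Trans. Am. Math. Soc. **133**, 167–178 (1968)
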